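\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\Lap}{\mathcal L}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Coordinated Navigation via Guiding Vector Fields: A Short Proof and the Graphs on Which Arbitrary Gains Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu et al.\ stated that a distributed guiding-vector-field controller coordinates surface and aerial vehicles over any communication graph with a directed spanning tree. We give a short convergence proof, with an exponential rate, from one Lyapunov inequality, and we correct the scope of the statement. The paths need bounded first derivatives, the desired displacements must be consistent, and the surface-vehicle regulator, which contains divisions, must remain defined. All positive gains are allowed if every link on a directed cycle is symmetric, as in undirected and acyclic graphs. Every other graph with a spanning tree is covered when the coordination gains are sufficiently separated. Some restriction is unavoidable there. For each of those graphs, with unit link weights as in the original controller, we construct paths and gains for which the guidance loop oscillates forever despite perfect velocity tracking.
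\end{abstract}

\begin{IEEEkeywords}
Guiding vector fields, cross-domain coordination, directed graphs, exponential convergence
\end{IEEEkeywords}

\section{Introduction}

Teams of unmanned surface vehicles (USVs) and unmanned aerial vehicles (UAVs), known as cross-domain unmanned systems (CDUSs), often have to travel along assigned paths while keeping a formation. Guiding vector fields (GVFs) suit this task, because vehicles with different dynamics can then be coordinated through one scalar each.

For a single robot, singular points of the GVF were removed in \cite{single} by treating the path parameter as a virtual coordinate. A consensus term on these coordinates was added in \cite{icra,tro}, giving asymptotic convergence for paths with bounded first and second derivatives. Recently, exponential convergence was obtained by a short linear argument in \cite{relative}, for a different controller in which the team shares one path parameter. However, the multi-robot results \cite{icra,tro,relative} concern undirected graphs.

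The cross-domain problem was treated by Hu et al.\ \cite{hu}, who placed a distributed GVF (DGVF) above a velocity regulator. Their Theorem~1 states that this controller achieves coordinated navigation when the graph contains a directed spanning tree. The proof has four stages: velocity tracking, whose USV part is referred to \cite{bearing}; boundedness; Barbalat's lemma; and an eigenvector argument. Its Lyapunov computation treats the product of the gain matrix and the Laplacian as symmetric. For the control law of \cite{hu}, this holds only on undirected graphs with equal coordination gains. In fact, \emph{if it is read as a claim about all positive gains on all graphs with a spanning tree, the theorem is false}.

Our proof keeps the energy function of \cite{tro,hu}, up to weights, and reads the virtual-coordinate law backwards. That law expresses the consensus error through the two quantities that the energy dissipates. One use of the Cauchy--Schwarz inequality therefore bounds the energy by its dissipation, and exponential decay follows. Such bounds are familiar from gradient methods \cite{polyak} and their perturbations \cite{sontag}. For directed graphs we also use a graded diagonal scaling, an idea that goes back to Fisher and Fuller \cite{fisher}; see also \cite{ballantine}. There are three contributions, all under Assumptions~\ref{a:path}--\ref{a:delta} below (bounded path derivatives, a spanning tree, and consistent displacements).
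\begin{enumerate}
\item On undirected graphs, we prove the theorem for all positive gains, with an exponential rate, along every solution on which the regulator stays defined. Both control levels are proved in full. Neither Barbalat's lemma nor a bound on second derivatives is needed.
\item The same proof allows all positive gains whenever every link on a directed cycle is symmetric. On any other graph with a spanning tree, it allows all sufficiently separated coordination gains.
\item For unit link weights, we give a counterexample on each of these other graphs. Thus the guidance result of \cite{hu} is proved with arbitrary gains on exactly the graphs where it is true.
\end{enumerate}

Section~II sets out the model and the two control problems. Section~III contains the whole convergence proof. Section~IV gives the counterexamples, and Section~V concludes.

\emph{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1$ is the all-ones vector. The letter $M$ denotes a positive constant that is independent of time. It may depend on the initial state and may change from line to line.

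\section{Preliminaries}

\subsection{Cross-Domain Unmanned Systems}

There are $N\ge2$ vehicles, divided into USVs $\mathcal V_1$ and UAVs $\mathcal V_2$. USV $i$ has position $q_i\in\mathbb R^2$, heading $\psi_i$, and surge, sway and yaw velocities $u_i,v_i,r_i$. With $R(\psi)$ the rotation through $\psi$, its model is
\begin{equation}\label{usv}
\begin{aligned}
\dot q_i&=R(\psi_i)[u_i,v_i]\T,\qquad \dot\psi_i=r_i,\\
\dot u_i&=\epsilon_1u_i+\epsilon_2v_ir_i+\epsilon_3\tau_{i,u},\\
\dot r_i&=\epsilon_4r_i+\epsilon_5\tau_{i,r},\qquad
\dot v_i=\epsilon_6v_i+\epsilon_7u_ir_i,
\end{aligned}
\end{equation}
where $\epsilon_1,\dots,\epsilon_7$ are constants and $\tau_{i,u},\tau_{i,r}$ are inputs. UAV $i$ has position $q_i\in\mathbb R^3$ and input $\tau_i$, and obeys
\begin{equation}\label{uav}
\dot q_i=p_i,\qquad \dot p_i=\tau_i .
\end{equation}

\subsection{Multi-Vehicle Path Following}

Vehicle $i$ is assigned a $C^2$ path $f_i$ in $\mathbb R^2$ or $\mathbb R^3$ and carries a virtual coordinate $\omega_i\in\mathbb R$. Its path error and path tangent are
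\[
\Phi_i:=q_i-f_i(\omega_i),\qquad F_i:=f_i'(\omega_i).
\]
The distance from $q_i$ to the path is at most $\|\Phi_i\|$. We stack the $\Phi_i$ into one vector $\Phi$, and do likewise for other quantities.

\begin{assumption}\label{a:path}
There is a constant $\eta$ with $\|f_i'(\omega)\|\le\eta$ for all $i$ and $\omega$.
\end{assumption}

\subsection{Cross-Domain Coordinated Navigation}

A link $(i,k)$, $i\ne k$, means that vehicle $i$ receives $\omega_k$. Let $A=[a_{i,k}]$, where $a_{i,k}>0$ on links and $a_{i,k}=0$ elsewhere. A link is \emph{symmetric} if $a_{i,k}=a_{k,i}$. The Laplacian is given by $(\Lap x)_i=\sum_ka_{i,k}(x_i-x_k)$. Each link carries a desired displacement $\Delta_{i,k}$.

\begin{assumption}\label{a:tree}
The graph has a directed spanning tree. That is, some vehicle, called the root, can be reached from every vehicle by following links.
\end{assumption}

\begin{assumption}\label{a:delta}
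There are constants $\delta_i$ with $\Delta_{i,k}=\delta_i-\delta_k$ on every link.
\end{assumption}

\begin{definition}[\cite{hu}]\label{d:nav}
The CDUS achieves \emph{coordinated navigation} if the following hold as $t\to\infty$.
\begin{enumerate}
\item Path convergence: $\Phi_i\to0$ for all $i$.
\item Path maneuvering: $\dot\omega_i\to-1$ for all $i$.
\item Coordination: $\omega_i-\omega_k\to\Delta_{i,k}$ on every link.
\end{enumerate}
\end{definition}

Assumption~\ref{a:delta} is implicit in \cite{hu}. It is necessary for Objective~3, since the vectors of differences across links form a closed subspace.

\subsection{Problem Formulation}

The upper control level supplies a guidance velocity $\chi_i$, which is tracked with error $d_i:=\dot q_i-\chi_i$. For a USV, put
\[
[u_i^r,v_i^r]\T:=R(\psi_i)\T\chi_i,
\]
and let $\wt u_i:=u_i-u_i^r$ and $\wt v_i:=v_i-v_i^r$. Then $\|d_i\|^2=\wt u_i^2+\wt v_i^2$.

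\begin{problem}[Lower level]\label{p:low}
Choose the inputs in \eqref{usv} and \eqref{uav} so that $d\to0$ exponentially.
\end{problem}

\begin{problem}[Upper level]\label{p:up}
Choose $\chi_i$ and $\dot\omega_i$, from the state of vehicle $i$ and the coordinates it receives, so that coordinated navigation is achieved whenever $d\to0$ exponentially.
\end{problem}

\section{Main Technical Result}

For both kinds of vehicle, the DGVF law is
\begin{equation}\label{dgvf}
\begin{aligned}
\chi_i&=-F_i-K_i\Phi_i,\\
\dot\omega_i&=-1+F_i\T K_i\Phi_i-z_i,\\
z_i&=c_i\textstyle\sum_ka_{i,k}(\omega_i-\omega_k-\Delta_{i,k}).
\end{aligned}
\end{equation}
Here $K_i$ is a positive diagonal matrix and $c_i>0$ is the coordination gain. Unit link weights give the law of \cite{hu}. The regulator of \cite{hu} is
\begin{equation}\label{reg}
\begin{aligned}
\tau_{i,u}&=\frac1{\epsilon_3}\Big(\frac{u_i}{u_i^r}(\dot u_i^r-b_{i,1}\wt u_i)-\epsilon_1u_i-\epsilon_2v_ir_i\Big),\\
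\tau_{i,r}&=(\dot r_i^r-b_{i,2}\wt r_i-\epsilon_4r_i)/\epsilon_5,\\
r_i^r&=(\dot v_i^r-b_{i,3}\wt v_i-\epsilon_6v_i)/(\epsilon_7u_i),\quad i\in\mathcal V_1,\\
\tau_i&=\dot\chi_i-b_{i,4}d_i,\quad i\in\mathcal V_2,
\end{aligned}
\end{equation}
with $\wt r_i:=r_i-r_i^r$ and arbitrary gains $b_{i,l}>0$. A \emph{trajectory} is a solution of \eqref{usv}--\eqref{reg} on $[0,\infty)$. In particular, the derivatives in \eqref{reg} exist along it and the denominators do not vanish, as is tacitly required in \cite{hu}.

We begin with the lower level.

\begin{lemma}\label{l:low}
Let $0<\beta<\min_{i,l}b_{i,l}$. Under Assumption~\ref{a:path}, every trajectory satisfies
\begin{equation}\label{dbound}
\|d(t)\|\le Me^{-\beta t}\Big(1+\max_{0\le s\le t}\|\Phi(s)\|\Big).
\end{equation}
\end{lemma}

\begin{proof}
For a UAV, $\dot d_i=-b_{i,4}d_i$. For a USV, drop the index $i$ and put $\sigma:=\wt u/u=1-u^r/u$. Substituting \eqref{reg} into \eqref{usv} gives $u^r\dot u-u\dot u^r=-b_1u\wt u$, and the three errors obey
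\[
\dot\sigma=-b_1\sigma,\quad
\dot{\wt r}=-b_2\wt r,\quad
\dot{\wt v}=-b_3\wt v+\epsilon_7u\wt r .
\]
The ratio $u^r/u=1-\sigma$ never vanishes and tends to $1$. Hence $|u|\le M|u^r|\le M(1+\|\Phi\|)$. This gives the required bound for $\wt u=\sigma u$. For $\wt v$, it follows by variation of constants in the third equation.
\end{proof}

For the upper level, put $\wt\omega_i:=\omega_i+t-\delta_i$, $y:=\dot{\wt\omega}$ and $C:=\diag(c_i)$. Then $z=C\Lap\wt\omega$, and \eqref{dgvf} gives
\begin{align}
\dot\Phi_i&=-K_i\Phi_i-F_iy_i+d_i,\label{phi}\\
y_i+z_i&=F_i\T K_i\Phi_i .\label{yz}
\end{align}
The graph enters the proof only through the following condition.

\begin{definition}\label{d:adm}
The gains $c_i$ are \emph{admissible} if there are a positive diagonal matrix $W=\diag(w_i)$ and a matrix $E$ with $\theta:=\sqrt{1+\eta^2}\,\|E\|<1$ such that
\[
P:=W(I+E)WC\Lap
\]
is symmetric and positive semidefinite, with kernel $\mathbb R\mathbf 1$.
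\end{definition}

On a connected undirected graph, all positive gains are admissible: take $W=C^{-1/2}$ and $E=0$, so that $P=\Lap$.

\begin{lemma}\label{l:up}
Let Assumptions~\ref{a:path} and \ref{a:delta} hold, and let the gains be admissible. Then there is $\lambda>0$ such that
\[
V:=\tfrac12\textstyle\sum_iw_i^2\Phi_i\T K_i\Phi_i+\tfrac12\wt\omega\T P\wt\omega
\]
satisfies, along \eqref{phi} and \eqref{yz},
\begin{equation}\label{iss}
\dot V\le-\lambda V+M\|d\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Define $S\ge0$ by $S^2:=\sum_iw_i^2(\|K_i\Phi_i\|^2+y_i^2)$. The Cauchy--Schwarz inequality, applied to $z_i=F_i\T K_i\Phi_i-y_i$, gives
\begin{equation}\label{key}
\|Wz\|\le\sqrt{1+\eta^2}\,S .
\end{equation}
We have $P\wt\omega=W(I+E)Wz$, and $\wt\omega\T P\wt\omega\le M\|P\wt\omega\|^2$ because $P$ is symmetric. Thus $V\le MS^2$.

By \eqref{phi} and \eqref{yz},
\[
\Phi_i\T K_i\dot\Phi_i=-\|K_i\Phi_i\|^2-y_i^2-y_iz_i+d_i\T K_i\Phi_i .
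\]
Multiply by $w_i^2$, sum over $i$, and add $y\T P\wt\omega$. The terms $w_i^2y_iz_i$ cancel, and \eqref{key} yields
\begin{align*}
\dot V&=-S^2+(Wy)\T E\,Wz+\textstyle\sum_iw_i^2d_i\T K_i\Phi_i\\
&\le-(1-\theta)S^2+\|W\|\,\|d\|\,S\\
&\le-\tfrac12(1-\theta)S^2+M\|d\|^2 .
\end{align*}
Since $V\le MS^2$, this proves \eqref{iss}.
\end{proof}

The next lemma is needed only for directed graphs.

\begin{lemma}\label{l:graph}
Under Assumption~\ref{a:tree}, the gains are admissible in each of the following cases.
\begin{itemize}
\item[(a)] Every link on a directed cycle is symmetric, and the $c_i>0$ are arbitrary.
\item[(b)] With the root numbered last, $0<c_{i+1}\le\nu c_i$ for all $i<N$, where $\nu>0$ depends only on $\Lap$ and $\eta$ and is given in \eqref{nu}.
\end{itemize}
\end{lemma}

\begin{proof}
Every principal submatrix $B$ of $\Lap$ that omits the root has $\det B>0$. Otherwise $(sI+B)x=0$ for some $s\ge0$ and $x\neq0$. Extend $x$ by zeros, and choose its sign so that its maximum is positive. At a maximizing index $i$, the equation $sx_i+\sum_ka_{i,k}(x_i-x_k)=0$ forces $x_k=x_i$ on every link $(i,k)$. Following links to the root gives a contradiction. In particular, $\ker\Lap=\mathbb R\mathbf 1$, and $P$ has the same kernel whenever $\|E\|<1$.

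(a) Order the strongly connected components so that $\Lap$ is block upper triangular. The root lies in the last component. The block diagonal part $D$ is symmetric and diagonally dominant with nonnegative diagonal, so it is positive semidefinite. All its blocks but the last are invertible. Hence $\Lap=DU$, where $U$ is block upper triangular with identity diagonal blocks. Let $G$ be block diagonal with $j$th block $g^jI$, where $g>0$, and take
\[
W=C^{-1/2}G,\qquad E=W^{-1}U\T W-I .
\]
Then $P=U\T GDGU$, and $E\to0$ as $g\to\infty$.

(b) Gaussian elimination gives $\Lap=\Lambda DU$, where $\Lambda$ and $U\T$ are unit lower triangular and $D$ is diagonal. The entries of $D$ are ratios of successive leading minors, so they are nonnegative. Put $T:=U\T\Lambda^{-1}$ and take
\[
W=C^{-1/2},\qquad E=C^{1/2}(T-I)C^{-1/2}.
\]
Then $P=T\Lap=U\T DU$. As $T-I$ is strictly lower triangular, $\|E\|\le\sqrt\nu\,\|T-I\|_F$ for $\nu\le1$. Thus $\theta<1$ for
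\begin{equation}\label{nu}
\nu:=\big(1+(1+\eta^2)\|T-I\|_F^2\big)^{-1}.\qedhere
\end{equation}
\end{proof}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:path}--\ref{a:delta} hold, and let the gains $c_i$ be admissible, as they are in cases (a) and (b) of Lemma~\ref{l:graph}. Then, along every trajectory of \eqref{usv}--\eqref{reg}, the errors
\[
d_i,\qquad\Phi_i,\qquad\dot\omega_i+1,\qquad\omega_i-\omega_k-\Delta_{i,k}
\]
tend to zero exponentially, for all vehicles $i$ and links $(i,k)$. The same holds if \eqref{reg} is replaced by any regulator for which $d\to0$ exponentially. Thus Problems~\ref{p:low} and \ref{p:up} are solved.
\end{theorem}

\begin{proof}
In both cases \eqref{dbound} holds for some $\beta>0$. Put $V^*(t):=1+\max_{0\le s\le t}V(s)$. Then $\|d\|^2\le Me^{-2\beta t}V^*$, and integrating \eqref{iss} gives
\[
V^*(t)\le V^*(0)+M\int_0^te^{-2\beta s}V^*(s)\,ds .
\]
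By Gronwall's inequality, $V^*\le V^*(0)e^{M/(2\beta)}$. Hence $d$ decays exponentially, and by \eqref{iss} so does $V$. Since $\ker P=\mathbb R\mathbf 1$, both $\Phi_i$ and $\wt\omega_i-\wt\omega_k=\omega_i-\omega_k-\Delta_{i,k}$ are bounded in norm by $M\sqrt V$. By \eqref{yz}, so is $y_i=\dot\omega_i+1$.
\end{proof}

\begin{remark}
The square that is completed in \cite{hu}, once for each kind of vehicle, is $y_i^2$. Keeping $y_i$ as a variable removes that computation. Inequality \eqref{key} then replaces the uniform-continuity estimates, Barbalat's lemma, and the separate proof of coordination.
\end{remark}

\begin{remark}
The errors cannot escape in finite time. Suppose that a solution is given only on $[0,t^*)$ and that $u_i(0)u_i^r(0)>0$ for every USV, as is automatic for a trajectory. Then $1-\sigma\ge\min\{1,1-\sigma(0)\}>0$ in Lemma~\ref{l:low}, and all the estimates above hold with constants independent of $t^*$. Neither \cite{hu} nor this paper shows that the USV regulator avoids its singularities.
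\end{remark}

\section{Counterexamples}

We now show that case (a) describes exactly the graphs on which the guidance law of \cite{hu} works with arbitrary gains. The method is to prescribe an oscillation and then construct paths that sustain it. In this section $\iota=\sqrt{-1}$.

\begin{proposition}\label{p:counter}
Let the link weights be $1$, let Assumption~\ref{a:delta} hold, and suppose that a one-way link lies on a directed cycle. Then there are smooth periodic paths $f_i$ and positive gains $c_i=c$, $K_i=\kappa I$ for which \eqref{phi} and \eqref{yz}, with $d\equiv0$, have a solution violating all three objectives of Definition~\ref{d:nav}.
\end{proposition}

\begin{proof}
\emph{Step 1: the phases.} Call a nonzero $\xi\in\mathbb C^N$ \emph{good} if
\[
J_i:=\im\big(\overline{\xi_i}\,(A\xi)_i\big)>0\quad\text{whenever }\xi_i\ne0 .
\]
Take a shortest directed cycle containing a one-way link. Label its vertices $1,\dots,\ell$ in order, so that $(\ell,1)$ is one-way. Then $\ell\ge3$.

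No link joins nonconsecutive vertices of this cycle. Such a link would form a shorter cycle with one arc, so the link and that arc would be two-way. Its reverse would form a shorter cycle with the other arc, which would then be two-way as well.

Choose $\gamma_1,\dots,\gamma_\ell\in(0,\pi)$ with sum $2\pi$ and strictly increasing sines; a generic choice works after sorting. Put $\xi_j=e^{\iota(\gamma_1+\dots+\gamma_{j-1})}$ on the cycle and $\xi_j=0$ elsewhere. Then $J_1=\sin\gamma_1$, and $J_j\ge\sin\gamma_j-\sin\gamma_{j-1}$ for $2\le j\le\ell$. So good vectors exist.

Fix a good $\xi$ with maximal support $\mathcal S$, scaled so that all $|\xi_i|<1$. No vehicle $j\notin\mathcal S$ has a link into $\mathcal S$. Otherwise, perturb $\xi$ slightly on $\mathcal S$ so that $(A\xi)_j\ne0$, and set $\xi_j=-\iota s(A\xi)_j$ with $s>0$ small. The result would be good, with larger support.

\emph{Step 2: the oscillation.} Put
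\[
\wt\omega(t):=\re(\xi e^{\iota t}),\qquad y:=\dot{\wt\omega},\qquad z:=c\Lap\wt\omega .
\]
For $i\notin\mathcal S$ we have $y_i=z_i=0$, so $\Phi_i=0$ solves \eqref{phi} and \eqref{yz} on any path, say a circle. For $i\in\mathcal S$,
\[
-y_i(y_i+z_i)=\mu_i+\re(\zeta_ie^{2\iota t})
\]
with $\mu_i=(cJ_i-|\xi_i|^2)/2$ and some $\zeta_i\in\mathbb C$. Choose $c$ so large that all $\mu_i>0$. Then choose $\kappa>0$ with $\kappa|\zeta_i|<\mu_i$ for all $i\in\mathcal S$. The formula
\[
\rho_i^2:=\frac{\mu_i}{\kappa^2}+\re\frac{\zeta_ie^{2\iota t}}{\kappa(\kappa+\iota)}
\]
defines a smooth $\pi$-periodic function $\rho_i>0$ with
\[
\kappa\rho_i(\dot\rho_i+\kappa\rho_i)=-y_i(y_i+z_i).
\]
Identify the horizontal plane with $\mathbb C$, and keep UAVs at constant height. With $\alpha_i(t):=|\xi_i|^{-2}\int_0^ty_i^2\,ds$, define
\[
\Phi_i:=\rho_ie^{\iota\alpha_i},\quad
F_i:=\Big(\frac{y_i+z_i}{\kappa\rho_i}-\iota\frac{\rho_iy_i}{|\xi_i|^2}\Big)e^{\iota\alpha_i}.
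\]
Then $\dot\Phi_i+\kappa\Phi_i=-F_iy_i$ and $\kappa\re(\overline{F_i}\Phi_i)=y_i+z_i$. These are \eqref{phi} and \eqref{yz} with $d_i=0$.

\emph{Step 3: the paths.} Since $|y_i|\le|\xi_i|<1$, the map $t\mapsto\omega_i(t)=\delta_i-t+\wt\omega_i(t)$ is a diffeomorphism of $\mathbb R$. For $i\in\mathcal S$, define $f_i$ by
\[
f_i(\omega_i(t)):=\int_0^tF_i(s)\dot\omega_i(s)\,ds ,
\]
so that $f_i'(\omega_i(t))=F_i(t)$. As $\alpha_i(t+2\pi)=\alpha_i(t)+\pi$, the integrand changes sign under a shift by $2\pi$. Hence $f_i$ is smooth and $4\pi$-periodic.

For $i\in\mathcal S$, the functions $\Phi_i$, $y_i$ and $z_i$ are periodic. None is identically zero, since $\rho_i>0$ and $y_iz_i$ has mean $-cJ_i/2$. So all three objectives fail.
\end{proof}

\begin{corollary}
Let the link weights be $1$, and let Assumptions~\ref{a:tree} and \ref{a:delta} hold. The law \eqref{dgvf} solves Problem~\ref{p:up} for all positive gains and all paths satisfying Assumption~\ref{a:path} if and only if no one-way link lies on a directed cycle.
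\end{corollary}

\begin{proof}
Combine Theorem~\ref{t:main} in case (a) with Proposition~\ref{p:counter}.
\end{proof}

\begin{remark}
For a concrete case, place three UAVs on the directed triangle $(1,2),(2,3),(3,1)$, and take $\xi_j=\frac12e^{2\pi\iota j/3}$ and $c=2$. Then $\mu_j=(\sqrt3-1)/8$ and $|\zeta_j|=(13-2\sqrt3)^{1/2}/8$, so $\kappa=1/5$ works. If $p_j(0)=\chi_j(0)$, the regulator \eqref{reg} keeps $d_j\equiv0$, and the oscillation occurs in the full closed loop. Adding USVs that only receive from the triangle does not affect it. The graph has a spanning tree, and the paths and all their derivatives are bounded. Hence \cite[Theorem~1]{hu} cannot hold for all positive gains.
\end{remark}

\section{Conclusion}

One strict Lyapunov inequality gives exponential coordinated navigation for the controller of \cite{hu}, under Assumptions~\ref{a:path}--\ref{a:delta}, for admissible gains, and as long as the regulator is defined. All positive gains are admissible when the links on directed cycles are symmetric. With unit weights, no other graph allows arbitrary gains. On the remaining graphs with a spanning tree, separated coordination gains suffice, although we have not determined all the gains that work there.

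\begin{thebibliography}{10}

\bibitem{single}
W.~Yao, H.~G. de~Marina, B.~Lin, and M.~Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~37, no.~4, 2021.

\bibitem{icra}
W.~Yao, H.~G. de~Marina, Z.~Sun, and M.~Cao, ``Distributed coordinated path following using guiding vector fields,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2021, arXiv:2103.12372.

\bibitem{tro}
W.~Yao, H.~G. de~Marina, Z.~Sun, and M.~Cao, ``Guiding vector fields for the distributed motion coordination of mobile robots,'' \emph{IEEE Trans. Robot.}, vol.~39, no.~2, 2023.

\bibitem{relative}
N.~Ryzhov Rando, J.~Hinojosa Hidalgo, J.~Bautista Villar, and H.~G. de~Marina, ``Path following for formations: Guiding vector fields in relative coordinates,'' arXiv:2612.40231.

\bibitem{hu}
B.-B. Hu, H.-T. Zhang, B.~Liu, J.~Ding, Y.~Xu, C.~Luo, and H.~Cao, ``Coordinated navigation control of cross-domain unmanned systems via guiding vector fields,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~32, no.~2, 2024. Statements are cited from arXiv:2312.10946.

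\bibitem{bearing}
B.-B. Hu and H.-T. Zhang, ``Bearing-only motional target-surrounding control for multiple unmanned surface vessels,'' \emph{IEEE Trans. Ind. Electron.}, vol.~69, no.~4, 2022.

\bibitem{polyak}
B.~T. Polyak, ``Gradient methods for the minimisation of functionals,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~3, no.~4, pp.~864--878, 1963.

\bibitem{sontag}
E.~D. Sontag, ``Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning,'' arXiv:2108.02632, 2021.

\bibitem{fisher}
M.~E. Fisher and A.~T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, pp.~417--425, 1958.

\bibitem{ballantine}
C.~S. Ballantine, ``Stabilization by a diagonal matrix,'' \emph{Proc. Amer. Math. Soc.}, vol.~25, pp.~728--734, 1970.

\end{thebibliography}

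\end{document}
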